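\documentclass[numbook]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\LG}{LG}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\e}{e}

\begin{document}
\title{Global convergence of Newton's method on Gra{\ss}mann manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Explicit coordinates on the Gra{\ss}mannian $\Gr_{m,n}$ are constructed in which every undamped Newton step for the Rayleigh quotient multiplies the norm of the gradient by at most $\cos(\pi/N)$, where $N=\min\{n,\,2m+1,\,2(n-m)+1\}$. The estimate holds for every symmetric matrix and at every point of the manifold. No other way of mapping the Newton vector to the manifold has a smaller constant. For matrices with simple spectrum the method converges from every initial subspace, with cubic order. An exact identity along geodesics gives a variant whose rate is also independent of the dimensions. Globally convergent Newton algorithms for principal component analysis on Gra{\ss}mann and Lagrange Gra{\ss}mann manifolds follow.
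\keywords{Newton's method \and Gra{\ss}mann manifold \and global convergence \and invariant subspaces \and optimal parametrization}
\subclass{MSC 49M15 \and MSC 65F15 \and MSC 53C35 \and MSC 15A18}
\end{abstract}

\section{Introduction}
A Newton step on a manifold has two parts. A linear equation is solved for a tangent vector, and this vector is mapped to the manifold by a local parametrization. Local quadratic convergence depends on the parametrization only through its derivative at the origin, so it is usually chosen for ease of computation. In this paper we show that for the symmetric eigenspace problem the same freedom can be used to obtain global convergence, and we determine the best possible choice.

Newton's method along geodesics goes back to Gabay \cite{gabay}. For Gra{\ss}mann manifolds it was developed by Edelman, Arias and Smith \cite{eas}, see also \cite{le,ams}. Helmke, H\"uper and Trumpf \cite{hht} identify the Gra{\ss}mannian with a manifold of projectors and define Newton's method through an arbitrary pair of parametrizations with equal derivatives. They study Riemannian normal, $QR$ and Cayley coordinates, and prove local quadratic convergence on Gra{\ss}mann and Lagrange Gra{\ss}mann manifolds. Their main application is the Rayleigh quotient $P\mapsto\tr(AP)$, whose critical points are the invariant subspaces of the symmetric matrix $A$.

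For subspaces of dimension $m=1$ there is a classical global theory. Here Newton's method in $QR$-coordinates is the Rayleigh quotient iteration. Parlett and Kahan \cite{pk,parlett} proved that its residuals are monotone, and it converges outside a set of measure zero, see Batterson and Smillie \cite{bs}. Modified shifts remove the exceptional set \cite{mrqi}, and global linear rates are known for deflation in shifted $QR$ algorithms \cite{hp,bgs}. Recently, Shen \cite{shen} has studied the gradient flow of the squared residual on projective space.

Much less is known for $m>1$. Absil, Sepulchre, Van Dooren and Mahony \cite{asvm} compare the global behaviour of several cubically convergent iterations and propose heuristics to improve it. General safeguards, such as trust regions \cite{abg} or damping \cite{bffy,bff}, give convergence theorems, but no uniform factor of progress per step. The linear rate known for steepest descent depends on the spectral gap \cite{av}. To our knowledge, no undamped Newton iteration on a general Gra{\ss}mannian has been shown to converge globally.

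We construct real analytic coordinates, independent of $A$ and admissible in the sense of \cite{hht}, for which the Newton iterates satisfy
\begin{equation}\label{eq:main}
 \|[A,P_{k+1}]\|\le\cos\frac{\pi}{N}\,\|[A,P_k]\|,\qquad
 N=\min\{n,\,2m+1,\,2(n-m)+1\}.
\end{equation}
There is no hypothesis on the spectrum of $A$ or on the initial point, and there is no step size control. For $m=1$ the residual is at least halved in every step. A step costs essentially the same as a geodesic Newton step. The constant in \eqref{eq:main} is optimal for every $m$ and $n$, even among discontinuous maps from the tangent space to the manifold. By comparison, the constant equals one for $QR$-coordinates and exceeds one for normal and Cayley coordinates.

If a scalar step length is allowed, the dependence on the dimensions disappears as well. Along the geodesic in the Newton direction, the squared residual averaged against the density $2\e^{-2s}$ is \emph{exactly} one half of its initial value. This leads to an algorithm that finds the dominant eigenspace from any $P_0$, to accuracy $\varepsilon$ and with any fixed probability below one, in $O(\log(\|[A,P_0]\|/\gamma)+\log\log(1/\varepsilon))$ Newton steps. Here $\gamma$ is the spectral gap.

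Section~2 introduces the coordinates and derives an exact formula for the residual after one step. Section~3 contains the convergence and optimality theorems, the Lagrange Gra{\ss}mannian case, and the algorithms.

\section{The residual on the Gra{\ss}mann manifold}
Let $1\le m<n$, let $\Sym_n$ be the space of real symmetric $n\times n$ matrices, and put
\begin{equation}
 \Gr_{m,n}:=\{P\in\Sym_n\mid P^2=P,\ \tr P=m\},
\end{equation}
\begin{equation}
 r:=\min\{m,n-m\},\qquad N:=\min\{n,2r+1\},\qquad q:=\cos\frac{\pi}{N}.
\end{equation}
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\ad_XY=[X,Y]=XY-YX$.

Fix $P\in\Gr_{m,n}$. Block matrices refer to an orthonormal basis in which $P=\diag(I_m,0)$. Every matrix $X$ is the sum of its block diagonal or \emph{even} part $X_\ev$ and its block off-diagonal or \emph{odd} part $X_\od=[P,[P,X]]$. We shall often use that
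\begin{equation}\label{eq:odd}
 \|[X,P]\|=\|X_\od\|\le\|X\|.
\end{equation}
Any $P,Q\in\Gr_{m,n}$ satisfy $\|P-Q\|^2=2(m-\tr PQ)\le 2m$. The same argument for $I-P$ and $I-Q$ gives $\|P-Q\|\le\sqrt{2r}$.

The tangent space $T_P\Gr_{m,n}$ consists of the odd symmetric matrices. As in \cite{hht}, a tangent vector $\xi$ is represented by $Z\in\R^{m\times(n-m)}$, or by an odd skew-symmetric matrix $\Omega$:
\begin{equation}
 \xi=\begin{bmatrix}0&-Z\\-Z^\top&0\end{bmatrix},\qquad
 \Omega:=[\xi,P]=\begin{bmatrix}0&Z\\-Z^\top&0\end{bmatrix}.
\end{equation}
The geodesic with initial velocity $\xi$ is $\exp_P(s\xi)=\e^{s\Omega}P\e^{-s\Omega}$.

\subsection{Gradients and Hessians}
Let $A\in\Sym_n$. The Rayleigh quotient $\tr(AP)$ has Riemannian gradient $[P,[P,A]]$ and Riemannian Hessian $-\ad_P\ad_A$, see \cite[Section 2.2]{hht}. The norm of the gradient is the \emph{residual}
\begin{equation}
 \rho(P)=\rho_A(P):=\|[A,P]\|=\|A_\od\|=\sqrt2\,\|A_{12}\|.
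\end{equation}
It is also a backward error, since $\im P$ is an invariant subspace of $A-A_\od$.

The Newton equation $[P,[A,\xi]]=[P,[P,A]]$ reads
\begin{equation}\label{eq:newton}
 ZA_{22}-A_{11}Z=A_{12},\qquad\text{or equivalently}\qquad [\Omega,A_\ev]=A_\od .
\end{equation}
Up to the sign of $Z$, this is the Sylvester equation in \cite[Algorithm 1]{hht}. The operator $Z\mapsto ZA_{22}-A_{11}Z$ is self-adjoint, and its smallest singular value is the distance $\sep(P)$ between the spectra of $A_{11}$ and $A_{22}$. We call $P$ \emph{regular} for $A$ if $\sep(P)>0$. The unique solution $\xi$ is then the \emph{Newton vector}.

\subsection{Parametrizations and coordinates}
Let $\sigma_1,\dots,\sigma_r$ be the singular values of $Z$. The \emph{nodes} $t_1,\dots,t_N$ of $\xi$ are the numbers
\begin{equation}\label{eq:nodes}
 \sigma_1,\dots,\sigma_r,\ -\sigma_1,\dots,-\sigma_r,\quad\text{followed by a single $0$ if } n>2r.
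\end{equation}
The eigenvalues of the Hermitian matrix $H:=-\imath\Omega$ are the nodes together with $n-N$ further zeros.

For an odd function $\theta:\R\to\R$, which may depend on $\xi$, define
\begin{equation}\label{eq:Phi}
 \Phi:=\imath\,\theta(H),\qquad P_\theta:=\e^{\Phi}P\e^{-\Phi}.
\end{equation}
The matrix $\Phi$ is obtained from $\Omega$ by replacing each $\sigma_j$ with $\theta(\sigma_j)$ in a singular value decomposition of $Z$. Hence $\Phi$ is real, odd and skew-symmetric, and $P_\theta\in\Gr_{m,n}$. Geometrically, $\im P$ is turned through the angle $\theta(\sigma_j)$ in the plane of the $j$th pair of singular vectors.

\subsubsection{Classical coordinates}
A computation in each of these planes identifies the usual parametrizations:
\begin{equation}\label{eq:classical}
\begin{aligned}
 &\text{normal:}&&\theta(x)=x,\qquad
 &&\text{Cayley:}&&\theta(x)=2\arctan(x/2),\\
 &QR\text{:}&&\theta(x)=\arctan x,\qquad
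 &&\text{projection:}&&\theta(x)=\tfrac12\arctan 2x.
\end{aligned}
\end{equation}
Here $QR$-coordinates are meant as in the algorithms of \cite{hht}, so that $\im P_\theta$ is spanned by the columns of $[\,I_m\ \ {-Z}\,]^\top$. Projection coordinates send $\xi$ to the point of $\Gr_{m,n}$ nearest to $P+\xi$, cf.\ \cite{am}.

\subsubsection{Arctangent coordinates}
In \eqref{eq:classical} each angle depends on one singular value only. The new coordinates couple the angles. We define
\begin{equation}\label{eq:theta}
 \theta_\xi(x):=\frac1N\sum_{c=1}^N\arctan(x-t_c),\qquad
 \nu_P(\xi):=P_{\theta_\xi}.
\end{equation}
The function $\theta_\xi$ is odd because the nodes are symmetric about zero. When the nodes are far apart, the angles $\theta_\xi(t_a)$ are nearly equally spaced, at distance $\pi/N$.

\begin{proposition}\label{prop:smooth}
The map $(P,\xi)\mapsto\nu_P(\xi)$ is real analytic on the tangent bundle, and $\nu_P(\xi)=\exp_P(\xi)+O(\|\xi\|^3)$. In particular, $\nu_P(0)=P$ and $\mathrm D\nu_P(0)=\mathrm{id}$.
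\end{proposition}

\begin{proof}
Let $\tr_2$ be the partial trace over the second factor of a Kronecker product. Diagonalizing $H$ shows that
\[
 N\theta_\xi(H)=\tr_2\arctan(H\otimes I-I\otimes H)-(n-N)\arctan H .
\]
This is real analytic in $H$, since $\arctan$ is real analytic on Hermitian matrices. The nodes sum to zero and $|\arctan y-y|\le|y|^3/3$. Therefore $\theta_\xi(t_a)=t_a+O(\|\xi\|^3)$, i.e.\ $\Phi=\Omega+O(\|\xi\|^3)$.
\qed\end{proof}

\subsection{The residual after one step}
For an odd function $\theta$ and $x\ne y$ put
\begin{equation}\label{eq:w}
 w_\theta(x,y):=\cos\big(\theta(x)-\theta(y)\big)-\frac{\sin\big(\theta(x)-\theta(y)\big)}{x-y}.
\end{equation}
The next lemma shows that a Newton step multiplies each entry of the gradient, in a suitable basis, by one of these numbers.

\begin{lemma}\label{lem:mult}
Let $\Omega$ satisfy \eqref{eq:newton}. Let $u_1,\dots,u_n$ be an orthonormal basis of $\C^n$ with $Hu_a=\omega_au_a$, and let $g_{ab}:=u_a^*A_\od u_b$. Then for every odd function $\theta$
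\begin{equation}\label{eq:mult}
 \rho(P)^2=\sum_{\omega_a\ne\omega_b}|g_{ab}|^2,\qquad
 \rho(P_\theta)^2=\sum_{\omega_a\ne\omega_b}w_\theta(\omega_a,\omega_b)^2\,|g_{ab}|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By orthogonal invariance, $\rho(P_\theta)$ is the norm of the odd part of $\e^{-\Phi}A\e^{\Phi}$ with respect to $P$. Since $\ad_\Phi$ interchanges even and odd matrices,
\begin{equation}\label{eq:cosh}
 (\e^{-\Phi}A\e^{\Phi})_\od=\cosh(\ad_\Phi)A_\od-\sinh(\ad_\Phi)A_\ev .
\end{equation}
Put $h_{ab}:=u_a^*A_\ev u_b$, $\tau:=\omega_a-\omega_b$ and $\varphi:=\theta(\omega_a)-\theta(\omega_b)$. The $(a,b)$ entry of \eqref{eq:cosh} is $g_{ab}\cos\varphi-\imath h_{ab}\sin\varphi$, and \eqref{eq:newton} says that $g_{ab}=\imath\tau h_{ab}$. If $\tau\neq0$, the entry therefore equals $w_\theta(\omega_a,\omega_b)g_{ab}$. If $\tau=0$, then $g_{ab}=0$ and $\varphi=0$, and the entry vanishes.
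\qed\end{proof}

Formula \eqref{eq:cosh} is the classical description of a Killing field along a geodesic of a symmetric space \cite{helgason}, for the field $P\mapsto\imath[A,P]$ on the complex Gra{\ss}mannian. The Newton equation eliminates $A_\ev$ from it, and with it all dependence on the spectrum of $A$.

\begin{lemma}\label{lem:scalar}
Let $\theta=\theta_\xi$. For any two nodes $t_a\ne t_b$,
\begin{equation}
 |w_\theta(t_a,t_b)|\le\min\big\{q,\ 3\|Z\|_2^2\big\}.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry assume $\tau:=t_a-t_b>0$. Put $\psi:=\arctan\tau$ and $\varphi:=\theta(t_a)-\theta(t_b)$. Then
\begin{equation}\label{eq:sine}
 w_\theta(t_a,t_b)=\frac{\sin(\psi-\varphi)}{\sin\psi},\qquad
 \varphi=\frac1N\sum_{c=1}^Nd_c,\qquad
 d_c:=\int_{t_b-t_c}^{t_a-t_c}\frac{\mathrm dy}{1+y^2}.
\end{equation}
Each integral extends over an interval of length $\tau$, so $0\le d_c\le2\arctan(\tau/2)\le2\psi$. Moreover, $d_a=d_b=\psi$. Hence
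\[
 |\varphi-\psi|\le\kappa\psi,\qquad\kappa:=1-\frac2N .
\]
If $N=2$, this gives $w_\theta(t_a,t_b)=0$. Otherwise $0<\kappa<1$. Since $y\cot y$ decreases on $(0,\pi/2]$, the logarithmic derivative $\kappa\cot\kappa\psi-\cot\psi$ of $\sin\kappa\psi/\sin\psi$ is positive there. It follows that
\[
 |w_\theta(t_a,t_b)|\le\frac{\sin\kappa\psi}{\sin\psi}\le\sin\frac{\kappa\pi}{2}=q .
\]

For the second bound let $\sigma:=\|Z\|_2$. For $|x|\le\sigma$,
\[
 1\ge\theta'(x)\ge1-\frac1N\sum_c(x-t_c)^2=1-x^2-\frac1N\sum_ct_c^2\ge1-2\sigma^2 .
\]
We have $0<\varphi\le\tau\le2\sigma$ and $\varphi<\pi$. Thus $\varphi/\tau$ and $\sin\varphi/\varphi$ lie in $[0,1]$, and they are at least $1-2\sigma^2$ and $1-\frac23\sigma^2$, respectively. Also $\cos\varphi\ge1-2\sigma^2$. So both $\cos\varphi$ and $\sin\varphi/\tau$ lie in $[1-3\sigma^2,1]$.
\qed\end{proof}

\section{Newton's method}

\subsection{The Gra{\ss}mannian case}
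At a regular point $P$ with Newton vector $\xi$ we set
\begin{equation}
 \NN_A(P):=\nu_P(\xi).
\end{equation}
By Proposition~\ref{prop:smooth}, this is the Newton map of \cite{hht} for the pair of parametrizations $(\exp,\nu)$, and equally for the pair $(\nu,\nu)$.

The map extends to points with singular Hessian. Put
\begin{equation}\label{eq:shift}
 A_\varepsilon:=A+\varepsilon\big(P-\tfrac12I\big).
\end{equation}
Then $\rho_{A_\varepsilon}(P)=\rho_A(P)$, and $P$ is regular for $A_\varepsilon$ for all small $\varepsilon>0$.

\begin{lemma}\label{lem:limit}
The limit $\lim_{\varepsilon\downarrow0}\NN_{A_\varepsilon}(P)$ exists for all $A$ and $P$. At regular points it equals $\NN_A(P)$.
\end{lemma}

\begin{proof}
The shift subtracts $\varepsilon\,\mathrm{id}$ from the self-adjoint operator in \eqref{eq:newton}. So the solution has at most a simple pole at $\varepsilon=0$, and $\varepsilon H(\varepsilon)$ is an analytic Hermitian family near zero. By Rellich's theorem \cite[Section II.6]{kato}, such a family has analytic eigenvalues and an analytic orthonormal eigenbasis. Thus the eigenvectors of $H(\varepsilon)$ can be chosen convergent. Its eigenvalues and their differences are meromorphic, so they have limits in $[-\infty,\infty]$ as $\varepsilon\downarrow0$. By \eqref{eq:theta}, $\Phi(\varepsilon)$ converges. The second claim follows by continuity.
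\qed\end{proof}

We take this limit as the definition of $\NN_A(P)$ at the remaining points, and write $\log^+x:=\max\{0,\log x\}$.

\begin{theorem}\label{th:main}
Let $A\in\Sym_n$ and $P_0\in\Gr_{m,n}$ be arbitrary, and let $P_{k+1}=\NN_A(P_k)$.
\begin{enumerate}
\item[(a)] For all $k\ge0$,
\begin{equation}
 \rho(P_{k+1})\le\cos\frac{\pi}{N}\;\rho(P_k).
\end{equation}
\item[(b)] Suppose that $A$ is not scalar, and let $\delta$ be the least distance between distinct eigenvalues of $A$. Then $P_k$ is within distance $2q^k\rho(P_0)/\delta$ of the projector onto an $m$-dimensional invariant subspace of $A$.
\item[(c)] If the eigenvalues of $A$ are simple, then $P_k$ converges to such a projector $P_\infty$, and
\begin{equation}
 \|P_{k_0+j}-P_\infty\|\le\frac43\,2^{-3^j}\quad(j\ge0),\qquad
 k_0:=\Big\lceil\frac{2N^2}{\pi^2}\log^+\frac{4\rho(P_0)}{\delta}\Big\rceil .
\end{equation}
\end{enumerate}
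\end{theorem}

\begin{proof}
(a) Every eigenvalue of $H$ is a node. At regular points the claim therefore follows from Lemmas~\ref{lem:mult} and~\ref{lem:scalar}. At other points apply it to $A_\varepsilon$ and let $\varepsilon\downarrow0$.

(b) Let $E_\lambda$ be the spectral projectors of $A$, and for $P\in\Gr_{m,n}$ let $\bar P:=\sum_\lambda E_\lambda PE_\lambda$. Since $E_\lambda[A,P]E_\mu=(\lambda-\mu)E_\lambda PE_\mu$, we have $\|P-\bar P\|\le\rho(P)/\delta$. Diagonalize the commuting matrices $A$ and $\bar P$ simultaneously. Let $Q$ project onto $m$ basis vectors belonging to the largest eigenvalues of $\bar P$. Then $Q$ commutes with $A$ and is a point of $\Gr_{m,n}$ nearest to $\bar P$. Hence $\|P-Q\|\le2\|P-\bar P\|\le2\rho(P)/\delta$.

(c) At a regular point, $\|Z\|\le\rho(P)/(\sqrt2\,\sep(P))$. Furthermore $|\theta_\xi(x)|\le|x|$, so the curve $\e^{s\Phi}P\e^{-s\Phi}$, $0\le s\le1$, has length $\|\Phi\|\le\sqrt2\,\|Z\|$. Together with Lemmas~\ref{lem:mult} and~\ref{lem:scalar} this gives
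\begin{equation}\label{eq:local}
 \rho(\NN_A(P))\le\frac{3\rho(P)^3}{2\sep(P)^2},\qquad
 \|\NN_A(P)-P\|\le\frac{\rho(P)}{\sep(P)} .
\end{equation}
Since $q\le\e^{-\pi^2/(2N^2)}$, part (a) shows that $\rho(P_k)\le\delta/4$ for $k\ge k_0$. By Weyl's inequality, the ordered eigenvalues of $A_\ev$ differ from those of $A$ by at most $\|A_\od\|_2\le\rho(P_k)/\sqrt2$. Thus $\sep(P_k)\ge\delta-\sqrt2\rho(P_k)\ge5\delta/8$. With $x_k:=2\rho(P_k)/\delta$, the estimates \eqref{eq:local} yield
\[
 x_k\le\tfrac12,\qquad x_{k+1}\le x_k^3,\qquad\|P_{k+1}-P_k\|\le x_k\qquad(k\ge k_0).
\]
Hence $x_{k_0+j}\le2^{-3^j}$ and $\sum_{l\ge k}x_l\le\frac43x_k$. So the sequence converges as stated, and its limit has residual zero.
\qed\end{proof}

\begin{remark}
For $m=1$ and $n\ge3$ the method turns the current vector towards the Newton correction, of length $\sigma$, through the angle $\frac13(\arctan\sigma+\arctan2\sigma)$. Here $q=\frac12$. The Rayleigh quotient iteration uses the angle $\arctan\sigma$ in the same plane. For $n=2$ the step is a Jacobi rotation, and $q=0$.
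\end{remark}

\begin{remark}
The estimate tolerates inexact solves. If $P_+=\NN_{A+\Delta}(P)$ with $\Delta\in\Sym_n$, then \eqref{eq:odd} gives $\rho_A(P_+)\le q\rho_A(P)+2\|\Delta\|$. A defect in \eqref{eq:newton} corresponds to an odd $\Delta$. Likewise, a small shift \eqref{eq:shift} may replace the limit in Lemma~\ref{lem:limit}.
\end{remark}

\subsection{Optimality of the coordinates}
Fix $P$ and let $\chi:T_P\Gr_{m,n}\to\Gr_{m,n}$ be any map. Its \emph{contraction constant} $c(\chi)\in[0,\infty]$ is the infimum of all $c\ge0$ such that
\begin{equation}\label{eq:constant}
 \rho_A(\chi(\xi))\le c\,\rho_A(P)
\end{equation}
whenever $P$ is regular for $A\in\Sym_n$ and $\xi$ is the Newton vector.

Lower bounds require test matrices. Replacing $P$ by $I-P$ if necessary, we assume $m=r$. For $\alpha\in\R^r$ let $\Omega_\alpha$ be the odd skew-symmetric matrix with upper block $[\,\diag\alpha\ \ 0\,]$. Extend $\alpha$ to a list $\alpha_1,\dots,\alpha_N$ as in \eqref{eq:nodes}. Let $E_{ij}$ denote the matrix units, and let $\mathcal G\subset T_P\Gr_{m,n}$ be spanned by the tangent vectors with upper blocks $E_{ij}$, where $i\le r$ and $j\le\min\{r+1,n-r\}$.

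\begin{lemma}\label{lem:test}
\begin{enumerate}
\item[(a)] There are unit vectors $G_{ab}$, $1\le a\ne b\le N$, which span $\mathcal G$, are pairwise equal or orthogonal, and satisfy
\[
 \ad_{\Omega_\alpha}^2G_{ab}=-(\alpha_a-\alpha_b)^2G_{ab}\quad\text{for all }\alpha\in\R^r.
\]
\item[(b)] Let $L>0$ and $\Omega:=\Omega_{(L,2L,\dots,rL)}$. For every $G\in\mathcal G$ there is an even $D\in\Sym_n$ with $[\Omega,D]=G$ and $\|D\|\le\|G\|/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $W=[\,\diag\alpha\ \ 0\,]$, the operator $-\ad_{\Omega_\alpha}^2$ acts on the upper block $X$ of a tangent vector by
\[
 X\mapsto WW^\top X+2WX^\top W+XW^\top W .
\]
The blocks $E_{ij}\pm E_{ji}$ for $i<j\le r$, the blocks $E_{jj}$, and the blocks $E_{j,r+1}$ if $n>2r$, are orthogonal eigenvectors. Their eigenvalues are $(\alpha_i\pm\alpha_j)^2$, $(2\alpha_j)^2$ and $\alpha_j^2$. These exhaust the functions $(\alpha_a-\alpha_b)^2$ with $a\neq b$, which proves (a).

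For (b), decompose $G=\sum_\tau G_\tau$ with $\ad_\Omega^2G_\tau=-\tau^2G_\tau$. Every $\tau$ is at least $L$. The matrix $D:=-\sum_\tau\tau^{-2}[\Omega,G_\tau]$ is even and symmetric, and $[\Omega,D]=G$. Since $\ad_\Omega$ is skew-adjoint, $\|D\|^2=\sum_\tau\tau^{-2}\|G_\tau\|^2$.
\qed\end{proof}

\begin{theorem}\label{th:optimal}
Every map $\chi:T_P\Gr_{m,n}\to\Gr_{m,n}$ satisfies
\begin{equation}
 c(\chi)\ge\cos\frac{\pi}{N}=c(\nu_P).
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:constant} with a finite $c$. Let $\xi$ correspond to the matrix $\Omega$ of Lemma~\ref{lem:test}(b), and put $Q:=\chi(\xi)$. If $D\in\Sym_n$ is even and its two blocks have disjoint spectra, then $\xi$ is the Newton vector of $A=D+[\Omega,D]$. Such $D$ are dense, so
\begin{equation}\label{eq:allD}
 \big\|\big[D+[\Omega,D],Q\big]\big\|\le c\,\|[\Omega,D]\|\quad\text{for all even }D\in\Sym_n .
\end{equation}
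By Lemma~\ref{lem:test}(b) and \eqref{eq:odd},
\begin{equation}\label{eq:allG}
 \|[G,Q]\|\le(c+1/L)\,\|G\|\quad\text{for all }G\in\mathcal G .
\end{equation}

Next we locate $Q$. Let $V_j:=\spn\{e_j,e_{r+j}\}$ for $1\le j\le r$, and let $V_0$ be the orthogonal complement of their sum. By \eqref{eq:allD}, $Q$ commutes with every even symmetric matrix that commutes with $\Omega$. This includes the projectors onto the $V_j$ and all symmetric matrices supported on $V_0$. Hence $Q$ is a direct sum of projectors $Q_j$ on the spaces $V_j$, and $Q_0$ is zero or the identity.

Suppose that $Q_j=0$ for some $j\ge1$. Since $Q$ has rank $r$, it is the identity on some $V_i$ with $i\ge1$, or on $V_0\ne\{0\}$. Let $G\in\mathcal G$ have upper block $E_{ji}$ in the first case and $E_{j,r+1}$ in the second. Then $G$ is odd with respect to $Q$, and so $\|[G,Q]\|=\|G\|$.

Otherwise $Q_1,\dots,Q_r$ all have rank one and $Q_0=0$. Then $Q=\e^{\Omega_\alpha}P\e^{-\Omega_\alpha}$ for some $\alpha\in\R^r$. By \eqref{eq:cosh} and Lemma~\ref{lem:test}(a),
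\[
 \|[G_{ab},Q]\|=|\cos(\alpha_a-\alpha_b)| .
\]
Among the $N$ points $\alpha_a$ on the circle $\R/\pi\mathbb Z$, two are at distance at most $\pi/N$. For this pair the right hand side is at least $q$.

In both cases \eqref{eq:allG} gives $c+1/L\ge q$, and $L$ is arbitrary. The equality $c(\nu_P)=q$ now follows from Theorem~\ref{th:main}(a).
\qed\end{proof}

Lemma~\ref{lem:mult} also describes the classical coordinates. Part (a) below extends the monotonicity theorem of Parlett and Kahan to subspaces of any dimension.

\begin{proposition}\label{prop:classical}
\begin{enumerate}
\item[(a)] In $QR$-coordinates, every Newton step from a regular noncritical point strictly decreases the residual. The contraction constant is $1$.
\item[(b)] Normal and Cayley coordinates have contraction constant greater than $1$.
\item[(c)] If $A$ has simple spectrum, then every sequence of regular Newton iterates in projection coordinates converges to a critical point.
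\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Omega=\Omega_{(\sigma,0,\dots,0)}$ with $\sigma>0$, let $G$ have upper block $E_{11}$, and put $D=-(2\sigma)^{-2}[\Omega,G]$. For $A=D+[\Omega,D]=D+G$, formula \eqref{eq:cosh} gives $\rho(P_\theta)=|w_\theta(\sigma,-\sigma)|\rho(P)$. A small perturbation of $D$ makes $P$ regular. So for each $\theta$ in \eqref{eq:classical} the contraction constant is at least $\sup_\sigma|w_\theta(\sigma,-\sigma)|$.

(a) For $\theta=\arctan$, formula \eqref{eq:w} simplifies to $w_\theta(x,y)=\sin\theta(x)\sin\theta(y)$. Its modulus is less than one, and $|w_\theta(\sigma,-\sigma)|\to1$ as $\sigma\to\infty$.

(b) In both cases $\theta$ reaches $\pi/2$ at a finite argument. If $2\theta(\sigma)=\pi-\eta$ with small $\eta>0$, then $|w_\theta(\sigma,-\sigma)|=\cos\eta+\sin\eta/(2\sigma)>1$.

(c) Use the notation of the proof of Lemma~\ref{lem:mult}, with $\theta_a:=\theta(\omega_a)\in(-\pi/4,\pi/4)$. From $2\tau=\tan2\theta_a-\tan2\theta_b\neq0$ we get
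\[
 y:=\frac{\sin\varphi}{\tau}=\frac{\cos2\theta_a\cos2\theta_b}{\cos\varphi}
 =\frac{\cos^2\varphi-\sin^2(\theta_a+\theta_b)}{\cos\varphi}\in(0,\cos\varphi].
\]
Therefore
\[
 1-w_\theta^2=1-(\cos\varphi-y)^2\ge\sin^2\varphi+y^2\ge\frac4{\pi^2}\varphi^2(1+\tau^{-2}).
\]
Since $|u_a^*Au_b|^2=(1+\tau^{-2})|g_{ab}|^2$, summation gives
\[
 \rho(P)^2-\rho(P_\theta)^2\ge\frac4{\pi^2}\|[A,\Phi]\|^2\ge\frac{4\delta^2}{\pi^2}\|\Phi\|^2 .
\]
The last inequality holds because $\Phi$ has zero diagonal in a real eigenbasis of $A$. Along the iteration we obtain $\Phi_k\to0$, hence $\Omega_k\to0$, and then $\rho(P_k)\to0$ by \eqref{eq:newton}. The critical set is finite and $P_{k+1}-P_k\to0$, so the sequence converges.
\qed\end{proof}

\subsection{Steps along geodesics}
By Theorem~\ref{th:optimal}, the factor $1-q\approx\pi^2/(2N^2)$ cannot be improved if the next point is a fixed function of the Newton vector. A line search, or a random step length, removes the dependence on $N$.

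\begin{theorem}\label{th:half}
\begin{enumerate}
\item[(a)] Let $P$ be regular for $A\in\Sym_n$, with Newton vector $\xi$. Then
\begin{equation}\label{eq:half}
 \int_0^\infty\rho\big(\exp_P(s\xi)\big)^2\,2\e^{-2s}\,\mathrm ds=\frac12\,\rho(P)^2 .
\end{equation}
\item[(b)] For every $\eta>0$ there are $A$ and a regular noncritical $P$ such that
\[
 \rho\big(\exp_P(s\xi)\big)^2\ge\Big(\frac{N-2}{2(N-1)}-\eta\Big)\rho(P)^2\quad\text{for all }s\in\R .
\]
\end{enumerate}
Thus $1/\sqrt2$ is the best dimension-free contraction factor for Newton's method with geodesic line search.
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:mult} with $\theta(x)=sx$. Against the density $2\e^{-2s}$, the functions $\cos2s\tau$ and $\sin2s\tau$ have means $1/(1+\tau^2)$ and $\tau/(1+\tau^2)$. Hence for every $\tau\ne0$ the mean of $(\cos s\tau-\tau^{-1}\sin s\tau)^2$ is
\[
 \Big(\frac12+\frac1{2(1+\tau^2)}\Big)-\frac1{1+\tau^2}+\frac1{2(1+\tau^2)}=\frac12 .
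\]

(b) Let $G$ be the sum of the distinct vectors $G_{ab}$, each weighted by the square root of the number of ordered pairs $(a,b)$ that produce it. Then $\|G\|^2=N(N-1)$. For every $Q=\e^{\Omega_\alpha}P\e^{-\Omega_\alpha}$,
\[
 \|[G,Q]\|^2=\sum_{a\ne b}\cos^2(\alpha_a-\alpha_b)
 =\frac{N(N-2)}2+\frac12\Big|\sum_a\e^{2\imath\alpha_a}\Big|^2\ge\frac{N-2}{2(N-1)}\|G\|^2 .
\]
Take $\Omega$ and $D$ from Lemma~\ref{lem:test}(b), and perturb $D$ so that $P$ is regular for $A=D+[\Omega,D]$. With $L$ large and the perturbation small, $\|A-G\|$ is as small as we please. Every point of the Newton geodesic is a $Q$ of the above form, and $|\rho_A(Q)-\rho_G(Q)|\le\|A-G\|$ for all $Q$.
\qed\end{proof}

\subsection{The Lagrange Gra{\ss}mannian case}
Let $J$ be the standard symplectic $2n\times2n$ matrix. The Lagrange Gra{\ss}mannian is
\begin{equation}
 \LG_n=\{P\in\Gr_{n,2n}\mid PJP=0\}=\{P\in\Gr_{n,2n}\mid JPJ^\top=I-P\},
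\end{equation}
and $A\in\Sym_{2n}$ is Hamiltonian if $JAJ^\top=-A$. For such $A$, the gradient and Hessian of $\tr(AP)$ on $\LG_n$ are given by the same formulas as on $\Gr_{n,2n}$, and \eqref{eq:newton} becomes a Lyapunov equation \cite[Sections 3.2 and 4.4]{hht}.

\begin{theorem}\label{th:LG}
Let $A$ be symmetric and Hamiltonian. At regular points of $\LG_n$ the Newton geodesic lies in $\LG_n$, and $\NN_A$ maps all of $\LG_n$ into itself. Hence Theorems~\ref{th:main} and~\ref{th:half}(a) hold for Newton's method on $\LG_n$, with $N=2n$.
\end{theorem}

\begin{proof}
Conjugation by $J$ sends $P$ to $I-P$, so it preserves the splitting into even and odd parts. It changes the sign of $A_\ev$ and of $A_\od$. At a regular point, uniqueness in \eqref{eq:newton} gives $J\Omega J^\top=\Omega$. Then $\e^{s\Omega}$ and $\e^\Phi$ commute with $J$, and conjugation by them preserves $\LG_n$. The matrices $A_\varepsilon$ are again Hamiltonian and $\LG_n$ is closed, which covers the remaining points.
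\qed\end{proof}

\subsection{Algorithms}

\subsubsection{Invariant subspace computation}
Assume $m\le n-m$ and write $P=XX^\top$ with $X^\top X=I_m$. At regular points the map $\NN_A$ takes the following form.

\medskip\noindent\fbox{\begin{minipage}{0.96\linewidth}
\begin{center}\textbf{Algorithm 1: Newton's method in arctangent coordinates.}\end{center}
Step 1.
\begin{itemize}\item[] Choose any $X\in\R^{n\times m}$ with $X^\top X=I_m$.\end{itemize}
Step 2.
\begin{itemize}\item[] With $\Pi=I-XX^\top$, solve
\[ \Pi AK-K(X^\top AX)=-\Pi AX,\qquad X^\top K=0 .\]\end{itemize}
Step 3.
\begin{itemize}\item[] Compute a thin singular value decomposition $K=V\diag(\sigma_j)U^\top$ and
\[
 \theta_j=\frac{N-2m}{N}\arctan\sigma_j+\frac1N\sum_{l=1}^m\big(\arctan(\sigma_j-\sigma_l)+\arctan(\sigma_j+\sigma_l)\big).
\]\end{itemize}
Step 4.
\begin{itemize}\item[] Replace $X$ by $XU\diag(\cos\theta_j)+V\diag(\sin\theta_j)$ and return to Step 2.\end{itemize}
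\end{minipage}}\medskip

Step 2 is the linear problem common to the Newton methods of \cite{eas,le,hht}. The other steps cost $O(nm^2)$ operations. The geodesic method of \cite{eas} differs only in using $\theta_j=\sigma_j$.

\subsubsection{Principal component analysis}
Newton's method does not distinguish maxima from other critical points. To select the dominant eigenspace we reorder Ritz vectors. Choose orthonormal eigenbases of $A_{11}$ and $A_{22}$, which together form an eigenbasis of $A_\ev$. Let $P^\sharp$ be the projector onto $m$ of these vectors with the largest eigenvalues, breaking ties by a fixed rule. If \eqref{eq:newton} is solved by diagonalizing both blocks, this costs about as much as a Newton step. For $m\ll n$ it is a substantial extra requirement, since it involves the leading eigenvectors of $A_{22}$.

\medskip\noindent\fbox{\begin{minipage}{0.96\linewidth}
\begin{center}\textbf{Algorithm 2: Dominant eigenspace.}\end{center}
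Step 1.
\begin{itemize}\item[] Choose any $P_0\in\Gr_{m,n}$ and put $k=0$.\end{itemize}
Step 2.
\begin{itemize}\item[] Compute $Q_k=P_k^\sharp$ and $P_{k+1}=\NN_A(Q_k)$.\end{itemize}
Step 3 (optional, skipped if $\rho(Q_k)=0$).
\begin{itemize}\item[] Let $\xi$ be the Newton vector at $Q_k$. If $Q_k$ is not regular, compute $\xi$ after a shift \eqref{eq:shift} that makes it regular, with $0<\varepsilon\le\rho(Q_k)/(25\sqrt{2r})$. Draw $s\geq0$ independently with density $2\e^{-2s}$. Replace $P_{k+1}$ by $\exp_{Q_k}(s\xi)$ if this lowers the residual.\end{itemize}
Step 4.
\begin{itemize}\item[] Increase $k$ by one and return to Step 2.\end{itemize}
\end{minipage}}\medskip

\begin{theorem}\label{th:pca}
Let $A\in\Sym_n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $P_0$ be arbitrary. Statements (a) and (b) hold with or without Step 3.
\begin{enumerate}
\item[(a)] For all $k$ we have $\rho(Q_k)\le\rho(P_k)\le q^k\rho(P_0)$ and
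\[
 0\le\lambda_1+\dots+\lambda_m-\tr(AQ_k)\le\sqrt{2r}\,\rho(P_k).
\]
\item[(b)] Let $\gamma:=\lambda_m-\lambda_{m+1}>0$ and let $P^*$ project onto the dominant eigenspace. Then
\begin{equation}\label{eq:pca}
 \|Q_{k_1+j}-P^*\|\le4^{-3^j}\quad(j\ge0),\qquad
 k_1:=\Big\lceil\frac{2N^2}{\pi^2}\log^+\frac{8\rho(P_0)}{\gamma}\Big\rceil .
\end{equation}
\item[(c)] With Step 3, $\mathbb E\,\rho(P_k)\le(3/4)^k\rho(P_0)$. If $\gamma>0$ and $0<p<1$, then with probability at least $1-p$ the estimate \eqref{eq:pca} holds with
\[
 k_1=\Big\lceil4\log^+\frac{8\rho(P_0)}{p\gamma}\Big\rceil .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Split $A=A_\ev+A_\od$ with respect to $P_k$.

(a) Since $Q_k$ commutes with $A_\ev$,
\[
 \rho(Q_k)=\|[A_\od,Q_k]\|\le\|A_\od\|=\rho(P_k).
\]
Theorem~\ref{th:main}(a) now gives $\rho(P_{k+1})\le q\rho(P_k)$. Let $P^*$ be any maximizer of $\tr(AP)$. As $Q_k$ maximizes $\tr(A_\ev P)$,
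\begin{equation}\label{eq:value}
 \tr\big(A(P^*-Q_k)\big)\le\tr\big(A_\od(P^*-Q_k)\big)\le\rho(P_k)\,\|P^*-Q_k\|\le\sqrt{2r}\,\rho(P_k).
\end{equation}

(b) In an eigenbasis of $A$, every $Q\in\Gr_{m,n}$ satisfies
\[
 \tr\big(A(P^*-Q)\big)=\sum_{i\le m}\lambda_i(1-Q_{ii})-\sum_{i>m}\lambda_iQ_{ii}
 \ge\gamma(m-\tr P^*Q)=\frac\gamma2\|P^*-Q\|^2 .
\]
With \eqref{eq:value} this yields $\|Q_k-P^*\|\le x_k:=2\rho(P_k)/\gamma$.

By Weyl's inequality, $A_\ev\ge\lambda_m-\|A_\od\|_2$ on $\im Q_k$. So the compression of $A$ to $\im Q_k$ is at least $\lambda_m-2\|A_\od\|_2$. Likewise, its compression to $\ker Q_k$ is at most $\lambda_{m+1}+2\|A_\od\|_2$. Once $\rho(P_k)\le\gamma/8$, we therefore have
\[
 \sep(Q_k)\ge\gamma-2\sqrt2\,\rho(P_k)\ge5\gamma/8 .
\]
From then on $x_k\le\frac14$, and \eqref{eq:local} gives $x_{k+1}\le x_k^3$. By (a), this happens no later than at $k=k_1$.

(c) Condition on $Q_k$, put $Q':=\exp_{Q_k}(s\xi)$, and let $\varepsilon=0$ if $Q_k$ is regular. By \eqref{eq:odd}, $\|[Q_k,Q']\|\le\|Q'-Q_k\|\le\sqrt{2r}$. Hence $\rho_A(Q')\le\rho_{A_\varepsilon}(Q')+\varepsilon\sqrt{2r}$. Identity \eqref{eq:half} for $A_\varepsilon$ and the Cauchy--Schwarz inequality give
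\[
 \mathbb E\,\rho_A(Q')\le\Big(\frac1{\sqrt2}+\frac1{25}\Big)\rho(Q_k)\le\frac34\,\rho(P_k).
\]
This proves the first claim. Since $(3/4)^4<\e^{-1}$, Markov's inequality shows that $\rho(P_{k_1})\le\gamma/8$ with probability at least $1-p$. The argument in (b) then applies.
\qed\end{proof}

Theorem~\ref{th:pca} also holds on $\LG_n$ for symmetric Hamiltonian $A$. The Ritz vectors can be chosen in pairs $v,Jv$ with opposite Ritz values. Selecting from each pair one vector with nonnegative value gives $P^\sharp\in\LG_n$, and Theorem~\ref{th:LG} covers the other steps. Moreover, the proofs of Theorems~\ref{th:main}, \ref{th:half}(a) and~\ref{th:pca} apply to Hermitian matrices on the complex Gra{\ss}mannian, with transposes replaced by adjoints.

\section{Conclusions}
For the Rayleigh quotient on a Gra{\ss}mann manifold, the choice of coordinates alone makes Newton's method globally convergent. The best contraction constant for one step is exactly $\cos(\pi/N)$, and it is attained by the arctangent coordinates. With a geodesic line search, the best dimension-free factor is exactly $1/\sqrt2$. Neither constant depends on the matrix.

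Several questions remain open. We have not shown that the constant for the Lagrange Gra{\ss}mannian is optimal. For $QR$-coordinates and $1<m<n-1$ we proved monotonicity, but not convergence from almost every initial point. Finally, Lemma~\ref{lem:mult} relies on the symmetry of $A$, so the nonsymmetric algorithm of \cite{hht} is not covered.

\end{document}
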